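# Decentralized Scheduling with QoS Constraints and Arrivals: One Newcomer Can Disturb exp((1/e − o(1))/Δ) Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Fang (2024) showed that a fixed population of decentralized bandit players can meet heterogeneous Quality of Service (QoS) demands with bounded regret when the system has a known capacity $\Delta>0$. We ask how many incumbents must be disturbed when one more player joins. For every $0<\Delta\le 1/8$, we construct a system with capacity at least $\Delta$ before and after the arrival in which any algorithm with sublinear QoS regret disturbs at least $\frac{\Delta}{18}e^{1/(e\Delta)}$ incumbents in expectation. Conversely, suppose that the parameters are commonly known, and that the players share a clock and randomness and may idle. Then a decentralized protocol disturbs at most $5\Delta^{-3}e^{1/(e\Delta)}$ incumbents, whatever the size of the system. The constant $1/e$ in the exponent is therefore sharp. For sequences of arrivals and departures among at most $N$ players that keep the capacity at least $\Delta$, a central scheduler that knows the parameters can achieve $N^{o(1)}$ amortized disturbance if and only if $\Delta\ln N\to\infty$.

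## Introduction

In a decentralized multi-player multi-armed bandit (MP-MAB), several players share a set of arms and notice one another only through collisions. The model describes users who divide wireless channels without a coordinator. Liu and Fang (2024) equip each player with a QoS demand on her expected reward. Meeting all demands generally requires time-sharing among matchings. Their algorithm, AdeQoS, learns a suitable random matching and has bounded QoS regret. Its guarantee is governed by the capacity $\Delta$, the largest surplus that can be given to all players at once.

AdeQoS assumes that all players start together, and Liu and Fang leave the removal of this assumption, together with that of a common clock, as an open direction. One could restart the algorithm after each arrival, but a restart involves the entire network. Since every player has a surplus of $\Delta$, one might hope that about $1/\Delta$ incumbents could make room for a newcomer while the others carry on.

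We show that the worst-case number is exponential in $1/\Delta$, even with a common clock. The cause is heterogeneity. A player who loses time on a good arm needs more time on a worse arm, and she takes it from a larger group of players. The surplus absorbs only a small part of this displacement at each step. We prove that the worst growth rate is a factor $e$ per step, and that no other mechanism forces a larger exponent.

**Contributions.** Throughout, $0<\Delta\le1/8$.

(a) We construct a system in which admitting one player disturbs at least $\frac{\Delta}{18}e^{1/(e\Delta)}$ incumbents in expectation (Theorem 1). This is $\Omega(N/\ln^2N)$ of its $N$ incumbents. The bound holds for every algorithm with sublinear QoS regret or mean rate stable queues, even if all parameters are known. In a variant of the system, one unannounced arrival forces $\Omega(\log(1/\Delta))$ QoS regret on any decentralized algorithm whose regret is sublinear when nobody arrives (Theorem 2).

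(b) When the parameters are commonly known and players may idle, we give a decentralized protocol that disturbs at most $5\Delta^{-3}e^{1/(e\Delta)}$ incumbents (Theorem 3). Each of them suffers one collision, and no incumbent ever misses her demand in expectation.

(c) For arbitrary arrivals and departures that preserve capacity $\Delta$, we give a central scheduler whose amortized disturbance is polylogarithmic in $N$ for fixed $\Delta$. We also locate the threshold for subpolynomial disturbance at $\Delta\asymp1/\ln N$ (Theorem 4).

**Other related works.** MP-MAB with changing populations has been studied under the total-reward objective (Rosenski, Shamir, and Szlak 2016; Boursier and Perchet 2019). Decentralized learning of stabilizing or QoS-feasible schedules appears in Sentenac, Boursier, and Perchet (2021), Freund, Lykouris, and Weng (2022), and Bistritz and Bambos (2022). These works bound regret or queue length. Protecting incumbents during admission is a classical aim in power control (Bambos, Chen, and Pottie 2000).

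The closest results concern assignment with recourse (Gupta, Kumar, and Stein 2014). For $n$ jobs on unrelated machines, Krishnaswamy, Li, and Suriyanarayana (2023) use flows with gains to obtain logarithmic amortized recourse under arrivals only. When departures are allowed, they show that a multiplicative approximation $\alpha$ requires amortized recourse $n^{\Omega(1/\alpha)}$. Bhattacharya et al. (2023) compete with the best offline recourse for packing and covering constraints, without bounding that optimum. Our hard system is also a flow with gains, but our slack is additive. To our knowledge, the size-independent bound for a single arrival, its sharp exponent, and the polylogarithmic bound under departures are new for this problem.

## Our Model

There are $K$ arms and a common clock. The *type* of player $n$ consists of her means $\mu_{n,i}\in[0,1]$ and her demand $\gamma_n\in[0,1]$.

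**Rewards setting.** In each round, every present player pulls an arm or idles. We write $\bot$ for idling, which amounts to pulling a private arm of mean zero. A player alone on arm $i$ receives $r_{n,i}(t)\in[0,1]$, which is i.i.d. over rounds with mean $\mu_{n,i}$. Players who collide receive zero. We write $S^n_t$ for the reward received. Our lower bounds also hold if idling is replaced by sufficiently many common arms of mean zero, as in Liu and Fang (2024).

**Feedback setting.** In a decentralized algorithm, each player observes only her own reward and collision indicator. Shared and private randomness are both allowed.

**Objective.** Following Liu and Fang, the QoS regret is

$$R(T)=\sum_{t=1}^T\max_n\big(\gamma_n-\mathbb E[S^n_t]\big)^+,$$

where the maximum is over the players present in round $t$. The *capacity* of a population is $\max_P\min_n(\sum_iP_{n,i}\mu_{n,i}-\gamma_n)$, where $P$ ranges over nonnegative matrices with row and column sums at most one. Removing players cannot decrease the capacity.

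**Definition 1.** *A **$\Delta$-admission problem** consists of a set of incumbents and a list of $G$ candidates, such that the incumbents together with any one candidate have capacity at least $\Delta$. In scenario $0$, nobody arrives. In scenario $g\in[G]$, candidate $g$ joins at a deterministic round $t_0\ge1$ and stays.*

**Definition 2.** *Run scenarios $0$ and $g$ with the same coins and the same environmental randomness. An incumbent is **disturbed** if her sequence of actions and observations differs between the two runs.*

Unless stated otherwise, incumbents are told neither the scenario nor $t_0$. Under a decentralized algorithm, the first difference in an incumbent's record must then be a collision indicator. Every disturbed incumbent thus suffers a collision in at least one of the two runs.

**The queuing model.** In the queuing system that Liu and Fang associate with this game, rewards are binary services and packets $A^n_t$ arrive at rate $\gamma_n$. The queues satisfy $Q^n(t+1)=(Q^n(t)+A^n_t-S^n_t)^+$, and they are *mean rate stable* if $\mathbb E[Q^n(T)]=o(T)$. Since $Q^n(T+1)\ge\sum_{t=t_0}^T(A^n_t-S^n_t)$, mean rate stability implies

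$$\frac1{T-t_0+1}\sum_{t=t_0}^T\mathbb E[S^n_t]\ge\gamma_n-o(1)\quad\text{for all present }n.\tag{1}$$

Sublinear QoS regret also implies (1). Theorem 1 uses only this property.

## Algorithms and Main Results

We first construct the hard system and prove the lower bounds. We then develop a local repair procedure and use it for both upper bounds.

### Design of a Hard System

Fix a depth $d\ge1$. Let $G=\lceil1/\Delta\rceil$, $N_k=\lceil e^k\rceil$ and $p_k=N_{k-1}/N_k$. Then $1/4<p_k\le1/2$ and $1/p_k\le e+e^{1-k}$. Consequently,

$$\sum_{l=k+1}^{k'}\frac1{p_l}\le e(k'-k)+2\qquad(0\le k\le k').\tag{2}$$

The system $\mathcal H(\Delta,d)$ consists of $G$ pyramids that share their last layer of arms.

- **Arms.** Pyramid $g$ has its own disjoint sets $\mathcal A^g_0,\dots,\mathcal A^g_{d-1}$, with $|\mathcal A^g_k|=N_k$. One further pool of $N_d$ arms serves as $\mathcal A^g_d$ for every $g$.
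- **Incumbents.** For $1\le k\le d$, pyramid $g$ has a set $\mathcal B^g_k$ of $N_k$ players, each with demand $p_k-\Delta$. They have mean $1$ on all arms of $\mathcal A^g_{k-1}$. The $j$-th of them also has mean $p_k$ on the $j$-th arm of $\mathcal A^g_k$, which is her *fallback arm*.
- **Candidates.** Candidate $g$ has demand $1-\Delta$ and mean $1$ on the single arm of $\mathcal A^g_0$.

All other means are zero.

This is a $\Delta$-admission problem. If candidate $g$ arrives, give her $\mathcal A^g_0$ and send every incumbent of pyramid $g$ to her fallback arm. In every other pyramid $g'$, give $\mathcal A^{g'}_{k-1}$ to a uniformly random set of $N_{k-1}$ players of $\mathcal B^{g'}_k$. Every player then exceeds her demand by exactly $\Delta$.

Consider any random action profile, with collisions allowed. For $k\ge1$, let $x^g_k$ be the expected fraction of $\mathcal B^g_k$ who are alone on their fallback arms. Let $x^g_0$ be the probability that candidate $g$ is present and alone on $\mathcal A^g_0$.

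**Lemma 1.** *Suppose that every present player has expected reward at least $\gamma_n-\delta$, where $\delta\ge0$. Then, for $0\le k\le d$:*

*(i) if candidate $g$ is present, then $x^g_k\ge1-(ek+3)(\Delta+\delta)$;*

*(ii) $\frac1G\sum_gx^g_d\le\Delta$, and $\frac1G\sum_gx^g_k\le\Delta+(e(d-k)+2)(\Delta+\delta)$.*

**Proof.** Let $k\ge1$. In expectation, $N_{k-1}x^g_{k-1}$ arms of $\mathcal A^g_{k-1}$ are occupied solely by players of the preceding layer, or by the candidate if $k=1$. The total expected reward of $\mathcal B^g_k$ is therefore at most

$$N_{k-1}(1-x^g_{k-1})+p_kN_kx^g_k=N_{k-1}(1-x^g_{k-1}+x^g_k).$$

By assumption it is at least $N_k(p_k-\Delta-\delta)$. Hence

$$x^g_k\ge x^g_{k-1}-(\Delta+\delta)/p_k.\tag{3}$$

If candidate $g$ is present, then $x^g_0\ge1-\Delta-\delta$, and (i) follows from (2) and (3). The last layers share $N_d$ arms, so $\sum_gx^g_d\le1\le G\Delta$. Summing (3) over the layers $k+1,\dots,d$ gives the rest of (ii). ∎

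The shared pool is what prevents an algorithm from preparing for all candidates in advance.

### Lower Bounds for One Arrival

**Theorem 1.** *Let $d=\lfloor(1/\Delta-5)/e\rfloor$, and fix any $t_0$. Consider an algorithm for $\mathcal H(\Delta,d)$ that has sublinear QoS regret, or mean rate stable queues, in each of the $G+1$ scenarios. Its expected number of disturbed incumbents, averaged over the candidates, is at least*

$$\Delta N_d\ \ge\ \frac{\Delta}{18}\,e^{1/(e\Delta)}.$$

*The algorithm may be centralized and may know all types and $t_0$.*

**Proof.** We have $d\ge1$ and $(ed+3)\Delta\le1-2\Delta$. In each scenario, apply Lemma 1 to the profile played in a uniformly random round of $\{t_0,\dots,T\}$. By (1), we may take $\delta=o(1)$ as $T\to\infty$.

Write $x^g_d$ for the value in scenario $0$ and $y^g_d$ for the value in scenario $g$. Lemma 1 gives

$$y^g_d\ge2\Delta-o(1),\qquad\frac1G\sum_gx^g_d\le\Delta.\tag{4}$$

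An undisturbed incumbent is alone on her fallback arm in exactly the same rounds of the two runs. So candidate $g$ disturbs at least $N_d(y^g_d-x^g_d)$ members of $\mathcal B^g_d$ in expectation. Averaging over $g$ and letting $T\to\infty$ gives $\Delta N_d$. Finally, $N_d\ge e^{1/(e\Delta)-5/e-1}\ge e^{1/(e\Delta)}/18$. ∎

The number $N$ of incumbents satisfies $N_d\le N\le2GN_d\le3N_d/\Delta$. Thus $\Delta=(1+o(1))/(e\ln N)$ as $\Delta\to0$, and one arrival disturbs at least $\Delta^2N/3=\Omega(N/\ln^2N)$ of them.

**Remark 1.** The example also limits improvements of the *dominant mapping*, which sends $(\boldsymbol\gamma,\boldsymbol\mu)$ to a feasible doubly stochastic matrix (Sentenac, Boursier, and Perchet 2021). Lemma 1 of Liu and Fang gives one whose local Lipschitz constant, from the sup norm to the entrywise $\ell_2$ norm, is $O(K/\Delta)$.

Let all candidates be present with demand zero, and raise the demand of candidate $g$ to $1-\Delta$. At both ends of this segment the capacity is at least $\Delta/2$, because each zero-demand candidate can take her arm with probability $\Delta/2$. By mixing, the same holds along the segment.

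As in (4), for some $g$ the $N_d$ matrix entries that join $\mathcal B^g_d$ to its fallback arms must rise by at least $\Delta$ on average. The matrix therefore moves by at least $\Delta\sqrt{N_d}$. After padding to a square matrix, $K=N+G$. So every dominant mapping has Lipschitz constant $\Omega(\sqrt K/\ln^{3/2}K)$ on one of these segments, although only a single demand changes.

A disturbance that travels through collisions takes time to spread. This delay causes QoS regret even when there is nothing to learn about the arms.

**Theorem 2.** *Let $\Delta\le1/100$ and $d=\lfloor1/(4e\Delta)\rfloor$. Consider a decentralized algorithm for $\mathcal H(\Delta,d)$ that may know all types and has sublinear QoS regret in scenario $0$. For some candidate and some $t_0$, its QoS regret during rounds $t_0,\dots,t_0+d-1$ is at least $\frac1{24}\ln\frac1{33\Delta}$.*

**Proof.** We first bound the spread of influence, in the style of Cook, Dwork, and Reischuk (1986). Let $I_s$ consist of the newcomer and the incumbents disturbed within the first $s$ rounds of her presence. Then $|I_0|=1$.

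In the next round, a player outside $I_s$ takes the same action in both runs. Her feedback can differ only if a member of $I_s$ pulls her arm in one run and she is alone on it in the other. In that case she is the only player outside $I_s$ on that arm. The members of $I_s$ pull at most $2|I_s|$ arms over the two runs. Hence $|I_{s+1}|\le3|I_s|$, and $|I_s|\le3^s$.

Put $\varepsilon=0.04/(ed+2)$. Since the regret in scenario $0$ is sublinear, that scenario has $d$ consecutive rounds in which every shortfall is at most $\varepsilon$. Let $t_0$ be the first of them.

Fix an integer $1\le s\le d/3$, put $k=3s$, and consider round $t_0+s-1$. Let $\delta_s$ be the QoS regret of this round in scenario $g$, averaged over $g$. Write $x^g_k$ and $y^g_k$ for the values in scenarios $0$ and $g$ in this round. The influence bound gives $y^g_k-x^g_k\le3^s/e^{3s}\le0.15$. Lemma 1 gives

$$\frac1G\sum_g(y^g_k-x^g_k)\ge1-(ed+6)\Delta-(ed+2)\varepsilon-(ek+3)\delta_s\ge0.65-12s\,\delta_s.$$

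Thus $\delta_s\ge1/(24s)$. The sum over $s$ is at least $\frac1{24}\ln\frac{d+1}3\ge\frac1{24}\ln\frac1{33\Delta}$, and some candidate attains this average. ∎

### Design of a Local Repair

We now show that the pyramids have the worst possible exponent. It is not enough to change few rows of the matrix $P$, since a new decomposition into matchings could still change everybody's actions. We therefore work with the random matching itself.

**Definition 3.** *A **schedule** $\sigma$ gives each player a **rule** $\sigma_n$, which maps a shared random seed to an arm or to $\bot$, so that no two players ever receive the same arm. The **margin** of player $n$ is $\mathbb E[\mu_{n,\sigma_n}]-\gamma_n$, where $\mu_{n,\bot}=0$.*

From now on, let $m=\lceil\Delta^{-2}\rceil$. The seed consists of a uniform *phase* $\theta\in[m]$ and independent uniform variables on $(0,1)$. The next lemma is a standard consequence of the rounding of Shmoys and Tardos (1993) and Budish et al. (2013).

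**Lemma 2.** *A population of capacity at least $\Delta$ has a schedule that depends only on $\theta$ and has all margins at least $\Delta-\Delta^2$.*

**Proof.** Let $P$ attain the capacity, and sort each player's arms by decreasing mean. View $mP$ as a flow from a source to a sink. Each player has a path whose successive arcs carry the sums of her first $K,K-1,\dots,1$ entries. Individual entries branch off to their arms, and each arm sends its column sum to the sink.

By flow integrality, some integer flow rounds the value on every arc up or down. It defines a nonnegative integer matrix $Z$ with row and column sums at most $m$, whose sorted prefix sums are within one of those of $mP$. Summation by parts gives $\sum_i\mu_{n,i}(Z_{n,i}-mP_{n,i})\ge-1$ for every $n$.

By Kőnig's edge-coloring theorem, $Z$ is a sum of $m$ matchings. Using the $\theta$-th of them loses at most $1/m\le\Delta^2$ per player. ∎

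The repair takes a current schedule $\sigma$, a target schedule $\sigma^*$ for the same population, and a set $X$ of players who need service. Player $n$ follows the target with some probability $\alpha_n$. One shared threshold couples these choices, so a player loses her arm only to someone with a larger $\alpha$.

> **Algorithm 1: Repair$(\sigma,\sigma^*,X,u,w)$**, for $u>0$ and $w\ge0$
>
> 1. Let $W(n,j)=\mathbb P(\sigma_n=\sigma^*_j\ne\bot)$.
> 2. Choose $\alpha_n\in[0,1]$ to minimize $\sum_n\alpha_n$, subject to $\alpha_n=1$ on $X$ and
> $$\sum_jW(n,j)(\alpha_j-\alpha_n)^+\le u+w\alpha_n\quad\text{for all }n\notin X.\tag{5}$$
> 3. Take a uniform seed coordinate $U$ independent of $(\sigma,\sigma^*)$, and return the following $\sigma'$.
>    - If $U<\alpha_n$, set $\sigma'_n=\sigma^*_n$.
>    - Otherwise, if some $j$ has $U<\alpha_j$ and $\sigma^*_j=\sigma_n$, set $\sigma'_n=\bot$.
>    - Otherwise, set $\sigma'_n=\sigma_n$.

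Step 2 can be written as a linear program, and it is feasible because $\alpha\equiv1$ satisfies (5). Define

$$\Lambda(u,0)=\frac{e^{1/(eu)}}u,\qquad\Lambda(u,w)=\frac1{ew}\Big(1+\frac wu\Big)^{2+1/(ew)}\quad(w>0).$$

**Lemma 3.** *Suppose that all players outside $X$ have margin at least $a$ under $\sigma$, and that all players have margin at least $a+w$ under $\sigma^*$. Suppose also that each column of $W$ has at most $r$ nonzero entries. Then $\sigma'$ is a schedule with all margins at least $a-u$, and it changes the rules of at most*

$$(1+r)\big(1+\Lambda(u,w)\big)|X|$$

*players.*

**Proof.** *Margins.* Players who follow $\sigma^*$ do not collide with one another, and neither do players who follow $\sigma$. The second case of Step 3 removes every conflict between the two groups, so $\sigma'$ is a schedule.

Members of $X$ always follow $\sigma^*$. A player $n\notin X$ gives up an arm with probability $\sum_jW(n,j)(\alpha_j-\alpha_n)^+$, and she loses at most one unit of reward when she does. By the independence of $U$ and by (5), her margin is at least

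$$\alpha_n(a+w)+(1-\alpha_n)a-(u+w\alpha_n)=a-u.$$

*Support of $\alpha$.* Let $S=\{n\notin X:\alpha_n>0\}$. Constraint (5) is tight for each $n\in S$. Otherwise we could decrease $\alpha_n$ slightly, which cannot violate another player's constraint, and this would contradict minimality.

We claim that there are a positive increasing function $f$ and a constant $\kappa>1$ such that

$$\frac{f(y)}{f(x)}\ge\kappa\,\frac{y-x}{u+wx}\quad(0\le x\le y\le1),\qquad\frac{f(1)}{(\kappa-1)f(0)}=\Lambda(u,w).\tag{6}$$

If $w=0$, take $\kappa=1+eu$ and $f(x)=e^{\kappa x/(eu)}$. The inequality in (6) is then $e^z\ge ez$.

If $w>0$, take $\kappa=1+ew$, $q=2+1/(ew)$ and $f(x)=(u+wx)^q$. Over $z>0$, the ratio $(1+z)^q/z$ is minimized at $z=1/(q-1)$. Its minimum is

$$(q-1)\Big(1+\frac1{q-1}\Big)^q\ge e(q-1)=\frac\kappa w.$$

Substituting $z=w(y-x)/(u+wx)$ gives the inequality in (6). In both cases the identity in (6) follows by evaluation.

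For $n\in S$, tightness of (5) and the inequality in (6) give

$$\kappa f(\alpha_n)=\sum_{j:\,\alpha_j>\alpha_n}W(n,j)\,\kappa f(\alpha_n)\frac{\alpha_j-\alpha_n}{u+w\alpha_n}\le\sum_{j\in S\cup X}W(n,j)f(\alpha_j).$$

At most one player holds any arm under $\sigma$, so $\sum_nW(n,j)\le1$. Summing over $n\in S$ therefore gives

$$\kappa\sum_{n\in S}f(\alpha_n)\le\sum_{j\in S}f(\alpha_j)+|X|f(1).$$

Since $f(\alpha_n)\ge f(0)$, we obtain $|S|\le\Lambda(u,w)|X|$.

*Changed rules.* A player $n\notin S\cup X$ has $\alpha_n=0$. Her rule changes only if $W(n,j)>0$ for some $j\in S\cup X$, and there are at most $r|S\cup X|$ such players. ∎

**Remark 2.** The inequality $e^z\ge ez$ is tight at $z=1$, which corresponds to a drop in $\alpha$ of about $eu$. For $u\approx\Delta$, this is the drop per layer in (3). That is why the two bounds have the same exponent.

### Algorithm for One Arrival: Admit

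Suppose that the types of the incumbents and candidates are commonly known. Let $\sigma$ be the schedule of Lemma 2 for the incumbents alone, extended so that a newcomer idles. Let $\sigma^{*,g}$ be the schedule of Lemma 2 for the incumbents and candidate $g$, using the same phase $\theta$. With a fixed tie-breaking rule, every player can compute

$$\sigma^g=\mathrm{Repair}(\sigma,\sigma^{*,g},\{g\},\Delta-2\Delta^2,0).$$

Let $D_g$ be the ordered list of incumbents whose rules differ between $\sigma$ and $\sigma^g$. Put $D=\max\{1,|D_1|,\dots,|D_G|\}$. The protocol notifies the members of $D_g$ by deliberate collisions, a device used by Boursier and Perchet (2019).

> **Algorithm 2: Admit**
>
> **Timing.** Time is divided into frames. A frame has $GD$ blocks of $m$ rounds, indexed by $(g,l)\in[G]\times[D]$. In each block, the phase runs cyclically through $[m]$ from a fresh shared uniform starting point. The threshold $U$ is redrawn in every round.
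>
> **Incumbents.** Follow $\sigma$. After a collision in a block $(g,l)$, switch to $\sigma^g$ at the end of the frame.
>
> **Newcomer $g$.** Idle until a frame begins. In block $(g,l)$ of that frame, for each $l\le|D_g|$, collide once with the $l$-th member of $D_g$. Do so at the least phase in which $\sigma$ gives that member an arm. Idle in the other rounds, and follow $\sigma^g$ after the frame.

**Theorem 3.** *For every $\Delta$-admission problem with commonly known types and $\Delta$, and for every candidate and arrival round, Admit disturbs at most*

$$5\Delta^{-3}e^{1/(e\Delta)}$$

*incumbents. Each of them suffers exactly one collision. In every scenario, all incumbents satisfy $\mathbb E[S^n_t]\ge\gamma_n$ in all rounds, and $R(T)\le2GDm$ for all $T$.*

**Proof.** Apply Lemma 3 with $a=\Delta-\Delta^2$, $u=\Delta-2\Delta^2$ and $w=0$. All margins of $\sigma^g$ are then at least $\Delta^2$. In each phase, a player's target arm has at most one current holder, so we may take $r=m$. Since $\Delta\le1/8$,

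$$\frac1{e(\Delta-2\Delta^2)}=\frac1{e\Delta}+\frac2{e(1-2\Delta)}\le\frac1{e\Delta}+1.\tag{7}$$

Together with $u\ge3\Delta/4$, this gives $1+\Lambda(u,0)\le4\Delta^{-1}e^{1/(e\Delta)}$. Also $1+m\le\frac{33}{32}\Delta^{-2}$. Hence $|D_g|\le5\Delta^{-3}e^{1/(e\Delta)}$.

Every incumbent has a nonnegative demand and a positive margin, so she holds an arm in some phase. The prescribed collisions therefore occur, and their timing identifies $g$. The members of $D_g$ and the newcomer switch simultaneously. All other incumbents already follow their rules in $\sigma^g$, so they never collide and are undisturbed.

The phase is uniform in every round. An incumbent is thus hit in any given round with probability at most $1/m\le\Delta^2$, which is below her margin under $\sigma$. The only QoS regret comes from the newcomer's wait, which lasts at most two frames. ∎

Theorems 1 and 3 show that the optimal worst-case disturbance with known types is

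$$\exp\Big(\frac1{e\Delta}\pm O\big(\log\tfrac1\Delta\big)\Big).$$

Equivalently, guaranteeing admission with at most $M$ disturbed incumbents requires capacity $(1+o(1))/(e\ln M)$ as $M\to\infty$, and this much suffices.

### Adapt the Repair to Arrivals and Departures

Now start from an empty system, and let each *update* add or remove one player. At most $N\ge2$ players are present at any time, and the capacity is always at least $\Delta$. A central scheduler knows $N$, $\Delta$ and the types of the present players. It must maintain a schedule with nonnegative margins. The *cost* of an update is the number of continuing players whose rules change.

Repeating the repair of Theorem 3 does not work, because one application can use up almost all the margin. The term $w\alpha_n$ in (5) addresses this. A player who partly follows the target gains margin from it, and she can spend that gain at once.

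**Theorem 4.** *There is a deterministic online scheduler whose amortized cost per update is at most*

$$\min\left\{O\Big(\big(\tfrac{2+\log_2N}{\Delta}\big)^{\frac1{e\Delta}+6}\Big),\ \exp\Big(O\big(\sqrt{\ln N/\Delta}+1/\Delta\big)\Big)\right\},$$

*with absolute implied constants. Conversely, if $N$ exceeds the number of incumbents in Theorem 1, some update sequence forces a long-run cost of at least $\frac\Delta{36}e^{1/(e\Delta)}$ per update, even on a scheduler that knows the sequence in advance. Consequently, for $\Delta=\Delta(N)$, amortized cost $N^{o(1)}$ is achievable if and only if $\Delta\ln N\to\infty$.*

**Proof.** *The scheduler.* We use a hierarchy of rebuilds in the manner of Bentley and Saxe (1980). Choose integers $B\ge2$ and $L\ge1$ with $B^L\ge N$. Choose $u>0$ and $w\ge0$ with

$$(L+1)u+w=\Delta-\Delta^2.$$

The seed is $(\theta,U_0,\dots,U_{L-1})$. Treat each arrival as a new identity, and give absent players the rule $\bot$. After update $\tau$, let $\sigma^{*,\tau}$ be the schedule of Lemma 2. Define the schedule $\sigma^\tau$ in force as follows.

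- If $B^L$ divides $\tau$, set $\sigma^\tau=\sigma^{*,\tau}$.
- Otherwise, let $\ell<L$ be the position of the lowest nonzero base-$B$ digit of $\tau$, and let $\tau^-$ be $\tau$ with that digit set to zero. Remove the departed players from $\sigma^{\tau^-}$. Let $X$ be the set of present players who arrived after update $\tau^-$. Obtain $\sigma^\tau$ by repairing toward $\sigma^{*,\tau}$, with parameters $u,w$ and threshold $U_\ell$.

In the second case, $\sigma^{\tau^-}$ uses only $\theta$ and thresholds of index greater than $\ell$. So $U_\ell$ has the independence that Algorithm 1 requires.

*Invariants.* Let $z(\tau)\le L$ count the nonzero digits among the lowest $L$ digits of $\tau$. By Lemma 3 and induction, all margins of $\sigma^\tau$ are at least $(L+1-z(\tau))u>0$.

A repaired rule always returns the old arm, the target arm, or $\bot$. Hence, for a fixed phase, $\sigma^\tau$ gives each arm to at most $z(\tau)+1$ different players as the thresholds vary. Since $z(\tau^-)\le L-1$, every repair has $r\le mL$.

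*Cost.* Fewer than $B^{\ell+1}$ updates separate $\tau^-$ from $\tau$. Counting departures too, Lemma 3 shows that the two schedules differ in $O(B^{\ell+1}mL(1+\Lambda))$ rules, where $\Lambda=\Lambda(u,w)$.

Form a forest in which $\tau^-$ is the parent of $\tau$. The subtree rooted at $\tau$ is the interval $[\tau,\tau+B^\ell-1]$. So each edge lies on at most two of the tree paths that join consecutive update indices. A rule that changes between consecutive indices in the same tree must change across some edge of their path.

Among the first $J$ updates, at most $J/B^\ell$ have their lowest nonzero digit in position $\ell$. The updates divisible by $B^L$ cost at most $NJ/B^L\le J$ in total. The amortized cost is therefore

$$O\big(BL^2m(1+\Lambda)\big).\tag{8}$$

For the first bound, take $B=2$, $L=\lceil\log_2N\rceil$, $u=\Delta^2/(L+1)$ and $w=\Delta-2\Delta^2$. Then $1+w/u\le(L+1)/\Delta$, and (7) gives

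$$\Lambda\le\Delta^{-1}\big((L+1)/\Delta\big)^{3+1/(e\Delta)}.$$

Substituting this into (8) proves the first bound.

For the second bound, take $L=\lceil\sqrt{\Delta\ln N}\rceil$, $B=\lceil N^{1/L}\rceil$, $w=0$ and $u=(\Delta-\Delta^2)/(L+1)$. The logarithm of (8) is then $O(\ln N/L+L/\Delta)=O(\sqrt{\ln N/\Delta}+1/\Delta)$.

*Lower bound.* Insert the incumbents of Theorem 1. Then repeat a cycle of $2G$ updates in which the candidates arrive and depart one after another.

Let $x^g_d$ refer to the schedule at the start of a cycle, and $y^g_d$ to the schedule in force while candidate $g$ is present. Lemma 1 with $\delta=0$ gives (4) without the error term. At least $N_d(y^g_d-x^g_d)$ members of $\mathcal B^g_d$ change their rules during the cycle. These sets are disjoint, so the cycle costs at least $G\Delta N_d$. This is $\Delta N_d/2\ge\frac\Delta{36}e^{1/(e\Delta)}$ per update.

*Threshold.* If $\Delta\ln N\to\infty$, the second upper bound is $N^{o(1)}$. Otherwise, there is a constant $C\ge1$ with $\Delta\le C/\ln N$ for infinitely many $N$. For such $N$, use the lower-bound sequence with parameter $\Delta'=C/\ln N\ge\Delta$. When $N$ is large, it has $N^{1/(eC)+o(1)}\le N$ players and costs $N^{1/(eC)-o(1)}$ per update. ∎

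## Conclusion

Any extension of QoS scheduling to changing populations must, in the worst case, disturb exponentially many incumbents in $1/\Delta$ to admit a single player. With known types, the optimal number is $e^{1/(e\Delta)}$ up to polynomial factors in $1/\Delta$, regardless of the size of the network.

The exponential bound concerns disturbance, and it does not show that the exponential factor in the regret bound of AdeQoS is necessary. Our upper bounds do not count the collisions spent on learning the types, and we do not claim that Theorem 2 is tight. The exact polynomial factor for one arrival remains open, as does the optimal dependence on $N$ in Theorem 4 when $\Delta$ is fixed.
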